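\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\tone}{\widetilde{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\PS}{S}

\title{Ribbon Graphs of Low Genus, Non-Crossing Annular Pairings,\\ and Matrix Moments: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rahman, Munoz George, and Mingo matched one-vertex ribbon graphs and hypermaps on the projective plane, torus, and Klein bottle with families of non-crossing annular pairings and permutations. These objects give the $1/N$ and $1/N^2$ terms of the GOE, GUE, LOE, and LUE moments. We prove the bijections using only a cycle count, the pigeonhole principle, and the sign of a permutation. The printed statements need small corrections, to an index range for the Klein bottle and to the formulation for non-orientable hypermaps, and we prove the corrected forms.
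\end{abstract}

\section{Introduction}

The normalised moments of an $N\times N$ Gaussian or Wishart matrix have expansions in $1/N$ whose coefficients count ribbon graphs \cite{HZ,GJ}. The leading term counts planar graphs, and it leads to the semicircle and Marchenko--Pastur laws. Later terms involve other surfaces. Since free probability works with planar diagrams, it is useful to have planar descriptions of these terms as well.

At order $1/N$, such a description was found by Mingo \cite{Min} for the Gaussian orthogonal ensemble (GOE), and by Mingo and Vazquez-Becerra \cite{MV} for the Laguerre orthogonal ensemble (LOE). It uses a symmetric subfamily of the non-crossing annular permutations of \cite{MN}, which has since appeared for orthogonally invariant matrices \cite{CM} and Wigner matrices \cite{GM}. Rahman, Munoz George, and Mingo \cite{RMM} identified this subfamily with ribbon graphs on the projective plane. They also reached order $1/N^2$, for these ensembles and their unitary counterparts (GUE and LUE), by introducing annular families for the torus and the Klein bottle.

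Our purpose is to give a short, self-contained proof of their bijections \cite[Props.~5--9]{RMM}. An annular diagram has to satisfy an Euler characteristic identity and has to connect the two circles. The identity is a routine count, so the substance lies in connectivity, and this is where we depart from \cite{RMM}.
\begin{itemize}
\item For the Klein bottle, \cite{RMM} proves connectivity by analysing crossings, passing to auxiliary permutations, cutting again, and applying a genus inequality. We observe instead that a disconnected diagram would have two mirror-image halves of Euler characteristic $1$, which the sign of a permutation forbids.
\item For the torus, we find a cut that keeps the diagram connected by the pigeonhole principle. No characterisation of genus zero by crossings is needed.
\end{itemize}
Both arguments apply to arbitrary permutations. They therefore also give the hypermap bijections \cite[Prop.~9]{RMM}, for which that paper offers topological arguments in place of a formal proof.

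The families, the places where we cut, and the use of transpositions to count cycles all come from \cite{RMM}. Cutting a one-face map along an edge is an older device; see Han and Reidys \cite{HR}. Cori and Hetyei \cite{CH} gave a different planar encoding of genus one permutations. Our pigeonhole count is in the spirit of their back point count \cite[Lemma~1.5]{CH} and of Chapuy's trisection lemma \cite{Cha}. The evenness of the Euler characteristic is part of the classical genus formula \cite{Jac}. We reprove the little that we need.

Two sets of corrections to \cite{RMM} are required. The Klein bottle family must be indexed by $u<v\le n$, not $u<v<n$ (Remark~\ref{rmk:range}), and the statement for non-orientable hypermaps needs the changes listed in Remark~\ref{rmk:hyper}. After fixing notation in the rest of this introduction, we treat the three surfaces in \S\ref{s2.1}--\S\ref{s2.3} and read off the Laguerre statements in Section~\ref{s3}.

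\subsection{Ribbon Graphs and Genus Expansions}

Write $[u,v]=\{u,\ldots,v\}$, $[n]=[1,n]$, and $\pm[n]=[n]\cup-[n]$; an interval $[u,u-1]$ is empty. The permutation groups of $[n]$ and $\pm[n]$ are $\PS_n$ and $\PS_{\pm n}$. Products act from right to left, $\#(\pi)$ is the number of cycles of $\pi$, and a \emph{pairing} is an involution without fixed points. Following \cite{RMM}, put
\begin{align*}
1_n&=(1,\ldots,n), & \tone_n&=(1,\ldots,n)(-n,\ldots,-1),\\
\tau_0&=(1,-1)\cdots(n,-n), & \tau_2&=\tone_n\tau_0=(-1,2)(-2,3)\cdots(-n,1).
\end{align*}

\begin{definition}[Ribbon graphs]\label{def:ribbon}
Let $n$ be even. The orientable one-vertex ribbon graphs of genus $g$ form the set $a_g(n)$ of pairings $\pi$ of $[n]$ with $\#(\pi^{-1}1_n)=n/2+1-2g$. The non-orientable ones of Euler genus $k$ form the set $b_k(n)$ of pairings $\tau_1$ of $\pm[n]$ such that
\begin{enumerate}
\item $\tau_0\tau_1=\tau_1\tau_0$, and this product has no fixed point;
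\item $\tau_1(a)>0$ for some $a>0$;
\item $\#(\tau_2\tau_1)=n+2-2k$.
\end{enumerate}
\end{definition}

Thus $b_1(n)$, $a_1(n)$, and $b_2(n)$ correspond to the projective plane, torus, and Klein bottle. For $n$ even, and $H$ scaled so that its off-diagonal entries have variance $1/N$, Wick's formula gives
\begin{equation}\label{eq:moments}
\frac1N\E\Tr H^n=
\begin{cases}
|a_0(n)|+|a_1(n)|N^{-2}+\mathrm O(N^{-4})&\text{(GUE)},\\[2pt]
|a_0(n)|+|b_1(n)|N^{-1}+\bigl(|a_1(n)|+|b_2(n)|\bigr)N^{-2}+\mathrm O(N^{-3})&\text{(GOE)};
\end{cases}
\end{equation}
see \cite[\S1.1]{RMM}. These expansions explain the interest of the bijections, but play no part in the proofs.

\subsection{Non-Crossing Permutations of an Annulus}

\begin{definition}[Non-crossing and symmetric permutations]
For permutations $\pi,\gamma$ of a finite set $A$, let
\[
\chi(\pi,\gamma)=\#(\pi)+\#(\pi^{-1}\gamma)+\#(\gamma)-|A|.
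\]
The set $\NC(\gamma)$ of \emph{non-crossing} permutations consists of those $\pi$ for which $\chi(\pi,\gamma)=2$ and the group $\langle\pi,\gamma\rangle$ is transitive on $A$.

As in \cite{MV}, call $\pi\in\PS_{\pm n}$ \emph{symmetric} if $\pi\tau_0$ is a pairing. Equivalently, $\tau_0\pi\tau_0=\pi^{-1}$ and $\pi(r)\ne-r$ for all $r$. For $\gamma\in\PS_{\pm n}$, the symmetric elements of $\NC(\gamma)$ form $\NC^\delta(\gamma)$, and $\NC^\delta(n,-n):=\NC^\delta(\tone_n)$. A subscript $2$ on any of our $\NC$ families selects the pairings in it.
\end{definition}

In the annular case, $\gamma$ has two cycles, and transitivity fails exactly when $\pi$ maps one of them, hence each of them, onto itself. We use two standard facts.

\begin{lemma}[Parity]\label{lem:parity}
The integer $\chi(\pi,\gamma)$ is even.
\end{lemma}

\begin{proof}
A permutation $\sigma$ of $A$ has sign $(-1)^{|A|-\#(\sigma)}$, and the signs of $\pi$, $\pi^{-1}\gamma$, and $\gamma$ have product $1$.
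\end{proof}

\begin{lemma}[Cutting]\label{lem:cut}
Suppose that $\pi(x)\ne\gamma(x)$, and call $\gamma'=(\pi(x),\gamma(x))\,\gamma$ the \emph{cut of $\gamma$ at $x$}. Then $\#(\pi^{-1}\gamma')=\#(\pi^{-1}\gamma)+1$.
\end{lemma}

\begin{proof}
Let $\sigma=\pi^{-1}\gamma$, so that $\sigma(x)\ne x$. Then $\pi^{-1}\gamma'=(x,\sigma(x))\,\sigma$, which is $\sigma$ with $x$ removed from its cycle and made a fixed point.
\end{proof}

\section{Annular Pairings and the Gaussian Ensembles}\label{s2}

Nothing is gained by restricting to pairings, so for every $n\ge1$ we consider
\begin{align*}
\cA_g(n)&=\{\pi\in\PS_n\mid\chi(\pi,1_n)=2-2g\},\\
\cB_k(n)&=\{\pi\in\PS_{\pm n}\mid\pi\text{ is symmetric},\ \pi([n])\ne[n],\ \chi(\pi,\tone_n)=4-2k\}.
\end{align*}
The value $4-2k$ is the Euler characteristic of the orientable double cover of a surface of Euler genus $k$. For $n$ even, $a_g(n)$ is by definition the set of pairings in $\cA_g(n)$. The non-orientable analogue is a change of variable.

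\begin{lemma}[Double cover]\label{lem:cover}
For $n$ even, $\tau_1\mapsto\tau_1\tau_0$ is a bijection from $b_k(n)$ to the set of pairings in $\cB_k(n)$.
\end{lemma}

\begin{proof}
Let $\tau_1$ be a pairing of $\pm[n]$ and put $\pi=\tau_1\tau_0$. Then $\pi$ is symmetric, and every symmetric permutation arises exactly once in this way. Two involutions commute precisely when their product squares to the identity, so condition (1) of Definition~\ref{def:ribbon} says that $\pi$ is a pairing. Condition (2) says that $\pi([n])\ne[n]$. Finally,
\begin{equation}\label{eq:conj}
\pi^{-1}\tone_n=\tau_0(\tau_2\tau_1)^{-1}\tau_0,
\end{equation}
so when $\pi$ is a pairing, $\chi(\pi,\tone_n)=\#(\tau_2\tau_1)+2-n$. Condition (3) says that this equals $4-2k$.
\end{proof}

\subsection{The GOE at Order \texorpdfstring{$1/N$}{1/N}}\label{s2.1}

The double cover of the projective plane is already a sphere, so no cut is needed.

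\begin{proposition}[Projective plane]\label{prop:P}
For all $n$, we have $\cB_1(n)=\NC^\delta(n,-n)$. For $n$ even, $\tau_1\mapsto\tau_1\tau_0$ is a bijection from $b_1(n)$ to $\NC_2^\delta(n,-n)$.
\end{proposition}

\begin{proof}
The condition $\pi([n])\ne[n]$ is transitivity of $\langle\pi,\tone_n\rangle$, so the two sets have the same definition. Now apply Lemma~\ref{lem:cover}.
\end{proof}

\subsection{The GUE at Order \texorpdfstring{$1/N^2$}{1/N2}}\label{s2.2}

\begin{definition}[Toroidal family]
For $1\le u<v<n$, put
\[
1_{n,u,v}=(u,v+1)\,1_n=(u,\ldots,v)(1,\ldots,u-1,v+1,\ldots,n).
\]
Let $\NC^{\rm T}_{u,v}(n)$ be the set of $\pi\in\NC(1_{n,u,v})$ such that $\pi(v)=u$ and $\pi^{-1}(a)\notin[u,v]$ for all $a\in[u-1]$. Let $\NC^{\rm T}(n)$ be the union of these sets.
\end{definition}

The pairings in this family form the set $\NC_2^{\rm T}(n)$ of \cite[Def.~8]{RMM}. In pictures, we are cutting the torus along a curve, and the task is to find a curve that does not separate it.

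\begin{proposition}[Torus]\label{prop:T}
For all $n$, we have $\cA_1(n)=\NC^{\rm T}(n)$. In particular, $a_1(n)=\NC_2^{\rm T}(n)$ for $n$ even.
\end{proposition}

\begin{proof}
If $\pi(v)=u$ with $1\le u<v<n$, then $1_{n,u,v}$ is the cut of $1_n$ at $v$. It has one more cycle than $1_n$, so Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:T}
\chi(\pi,1_{n,u,v})=\chi(\pi,1_n)+2.
\end{equation}
Hence $\NC^{\rm T}(n)\subseteq\cA_1(n)$.

Conversely, let $\pi\in\cA_1(n)$ and $\sigma=\pi^{-1}1_n$, so that $\#(\pi)+\#(\sigma)=n-1$. Call an interval $[u,v]$ \emph{open} if $u=\pi(v)\le v$ and $\pi([u,v])\ne[u,v]$.
\begin{enumerate}
\item \emph{An open interval exists.} Among the $n-1$ labels $x\in[n-1]$, exactly $\#(\sigma)-1$ are largest in their $\sigma$-cycle, and for exactly $\#(\pi)-1$ the label $x+1$ is smallest in its $\pi$-cycle. So some $x\in[n-1]$ has neither property. Its $\sigma$-cycle contains a label larger than $x$, and hence a label $y$ with $y\le x<\sigma(y)$. Put $u=y+1$ and $v=\sigma(y)$, so that $\pi(v)=u\le x+1\le v$.

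Suppose that $\pi$ preserves $[u,v]$. Then
\[
\sigma([u,v-1])=\pi^{-1}([u+1,v])=[u,v-1].
\]
This $\sigma$-invariant set omits $y$, so it omits $x$, which forces $x+1=u$. But $u$ is smallest in its $\pi$-cycle, contrary to the choice of $x$. Thus $[u,v]$ is open.

\item \emph{The open interval $[u,v]$ with least $u$ is the required one.} Suppose that $w\in[u,v]$ and $a=\pi(w)<u$. By minimality, $\pi$ preserves $[a,w]$. This interval contains $u$, so it contains $v=\pi^{-1}(u)$. Then $w=v$ and $a=u$, a contradiction. Therefore $\pi^{-1}(a)\notin[u,v]$ for all $a\in[u-1]$.

Since $[u,v]$ is open, some label in it must then be sent above $v$. This gives $u<v<n$ and the transitivity of $\langle\pi,1_{n,u,v}\rangle$. By \eqref{eq:T}, $\pi\in\NC^{\rm T}_{u,v}(n)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The GOE at Order \texorpdfstring{$1/N^2$}{1/N2}}\label{s2.3}

By \eqref{eq:moments}, only $b_2(n)$ remains to be described.

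\begin{definition}[Klein bottle family]\label{def:K}
For $1\le u<v\le n$, put
\begin{align*}
\tone_{n,u,v}&=\bigl(u,\tone_n(-v)\bigr)\bigl(v,\tone_n(-u)\bigr)\,\tone_n\\
&=(u,\ldots,v-1,1-u,\ldots,-1,-n,\ldots,-v)(v,\ldots,n,1,\ldots,u-1,1-v,\ldots,-u),
\end{align*}
where the runs $1-u,\ldots,-1$ and $1,\ldots,u-1$ are empty if $u=1$. Let $\NC^{\rm K}_{u,v}(n)$ be the set of $\pi\in\NC^\delta(\tone_{n,u,v})$ such that $\pi(-v)=u$ and $\pi^{-1}(a)>0$ for all $a\in[u-1]$. Let $\NC^{\rm K}(n)$ be the union of these sets.
\end{definition}

Apart from allowing $v=n$, the pairings in this family form the set $\NC_2^{\rm K}(n)$ of \cite[Def.~9]{RMM}. Note that the second cycle of $\tone_{n,u,v}$ is the first one reversed and negated.

The geometric idea is as follows. Cutting along a twisted ribbon removes one of the two cross-caps of the Klein bottle and leaves a surface of Euler characteristic $1$. Such a surface cannot be orientable, so its double cover is connected.

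\begin{proposition}[Klein bottle]\label{prop:K}
For all $n$, we have $\cB_2(n)=\NC^{\rm K}(n)$. For $n$ even, $\tau_1\mapsto\tau_1\tau_0$ is a bijection from $b_2(n)$ to $\NC_2^{\rm K}(n)$.
\end{proposition}

\begin{proof}
Let $\pi$ be symmetric with $\pi(-v)=u$, where $1\le u<v\le n$. Then also $\pi(-u)=v$. The two transpositions in Definition~\ref{def:K} are disjoint, so $\tone_{n,u,v}$ arises from $\tone_n$ by cutting at $-u$ and then at $-v$. Both $\tone_n$ and $\tone_{n,u,v}$ have two cycles, so Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:K}
\chi(\pi,\tone_{n,u,v})=\chi(\pi,\tone_n)+2.
\end{equation}
As $\pi(-v)=u$ also shows that $\pi([n])\ne[n]$, we get $\NC^{\rm K}(n)\subseteq\cB_2(n)$.

Conversely, let $\pi\in\cB_2(n)$. Let $u$ be the least positive label with a negative preimage, and call this preimage $-v$. Symmetry gives $v\ne u$ and $\pi(-u)=v$, so $v>u$ by minimality. Put $\gamma=\tone_{n,u,v}$. By \eqref{eq:K}, $\chi(\pi,\gamma)=2$, and only transitivity is left to check.

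Suppose that $\pi$ preserves the two cycles $C$ and $-C$ of $\gamma$. Conjugation by $\tau_0$ carries the restrictions of $\pi,\gamma$ to $-C$ to the inverses of their restrictions to $C$. Inverting both arguments does not change $\chi$, so
\[
2=\chi(\pi,\gamma)=\chi(\pi|_C,\gamma|_C)+\chi(\pi|_{-C},\gamma|_{-C})=2\,\chi(\pi|_C,\gamma|_C).
\]
This contradicts Lemma~\ref{lem:parity}. Hence $\pi\in\NC^{\rm K}_{u,v}(n)$. The last assertion follows from Lemma~\ref{lem:cover}.
\end{proof}

\begin{remark}\label{rmk:range}
The case $v=n$, which \cite[Def.~9]{RMM} excludes, is needed. The pairing $\tau_1=(1,4)(-1,-4)(2,3)(-2,-3)$ lies in $b_2(4)$, since $\tau_2\tau_1=(1,-3,3,-1)(2,-2,4,-4)$. Its image $\pi=\tau_1\tau_0$ has $\pi^{-1}(1)=-4$, which forces $u=1$ and $v=4$.
\end{remark}

\section{Bipartite Pairings, Hypermaps, and the Laguerre Ensembles}\label{s3}

Let $G$ be a $cN\times N$ matrix of independent standard complex (LUE) or real (LOE) Gaussian variables. The normalised moments of $N^{-1}G^\dagger G$ have expansions of the form \eqref{eq:moments} for every $n$. One replaces $|a_g(n)|$ and $|b_k(n)|$ by $\sum_pc^p|\widetilde a_{g,p}(n)|$ and $\sum_pc^p|\widetilde b_{k,p}(n)|$, which count the bipartite ribbon graphs defined below \cite[\S1.1]{RMM}. The bijections in this setting are restrictions of those already proved.

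\subsection{Bipartite Ribbon Graphs and Annular Pairings}

Let $B\subset\pm[2n]$ consist of the positive odd and negative even labels, and let $W=-B$ be its complement. Note that $\tau_0$ exchanges $B$ and $W$, while $\tau_2$ preserves them. For pairings $\pi$ of $[2n]$ and of $\pm[2n]$ respectively, consider the conditions
\begin{itemize}
\item[$({\rm O}_p)$] $\pi$ pairs odd labels with even ones, and $\pi^{-1}1_{2n}$ has $p$ cycles on the odd labels;
\item[$({\rm N}_p)$] $\pi(W)=B$, and $\pi^{-1}\tone_{2n}$ has $2p$ cycles on $B$.
\end{itemize}

\begin{definition}[Bipartite families]
The set $\widetilde a_{g,p}(n)$ consists of the elements of $a_g(2n)$ satisfying $({\rm O}_p)$. The set $\widetilde b_{k,p}(n)$ consists of those $\tau_1\in b_k(2n)$ for which $\tau_1(B)=B$ and $\tau_2\tau_1$ has $2p$ cycles on $W$. On the annular side,
\begin{itemize}
\item $\widetilde{\NC}_2^{\delta,p}(2n,-2n)$ consists of the pairings in $\NC^\delta(2n,-2n)$ satisfying $({\rm N}_p)$;
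\item $\widetilde{\NC}_2^{{\rm T},p}(2n)$ consists of the pairings that satisfy $({\rm O}_p)$ and lie in some $\NC^{\rm T}_{u,v}(2n)$ with $v-u$ odd;
\item $\widetilde{\NC}_2^{{\rm K},p}(2n)$ consists of the pairings that satisfy $({\rm N}_p)$ and lie in some $\NC^{\rm K}_{u,v}(2n)$ with $v-u$ even.
\end{itemize}
\end{definition}

\begin{proposition}[Bipartite ribbon graphs]
For $n\ge1$ and $p\in[n]$, we have $\widetilde a_{1,p}(n)=\widetilde{\NC}_2^{{\rm T},p}(2n)$, and $\tau_1\mapsto\tau_1\tau_0$ gives bijections
\[
\widetilde b_{1,p}(n)\to\widetilde{\NC}_2^{\delta,p}(2n,-2n),\qquad
\widetilde b_{2,p}(n)\to\widetilde{\NC}_2^{{\rm K},p}(2n).
\]
\end{proposition}

\begin{proof}
For $\pi=\tau_1\tau_0$ we have $\pi(W)=\tau_1(B)$. Together with \eqref{eq:conj}, this shows that the extra conditions defining $\widetilde b_{k,p}(n)$ are equivalent to $({\rm N}_p)$. The restrictions on $v-u$ hold automatically: under $({\rm O}_p)$, $\pi(v)=u$ makes $v-u$ odd, and under $({\rm N}_p)$, $\pi(-v)=u$ makes $v-u$ even. So the claims are restrictions of Propositions~\ref{prop:P}--\ref{prop:K}.
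\end{proof}

\subsection{Hypermaps and Annular Permutations}

\begin{definition}[Hypermap families]
The set $\widehat a_{g,p}(n)$ consists of those $\pi\in\PS_n$ with $\#(\pi)=p$ and $\#(\pi^{-1}1_n)=n-p+1-2g$. The set $\widehat b_{k,p}(n)$ consists of those $\tau_1\in\PS_{\pm n}$ for which $\tau_0\tau_1$ is a pairing and
\[
\tau_1([n])\ne[n],\qquad\#(\tau_1)=2p,\qquad\#(\tone_n\tau_1)=2(n-p+1-k).
\]
Write $\NC^{{\rm T},p}(n)$ for the set of elements of $\NC^{\rm T}(n)$ with $p$ cycles. Write $\NC^{\delta,p}(n,-n)$ and $\NC^{{\rm K},p}(n)$ for the sets of elements of $\NC^\delta(n,-n)$ and $\NC^{\rm K}(n)$ with $2p$ cycles.
\end{definition}

\begin{proposition}[Hypermaps]\label{prop:hyper}
For $n\ge1$ and $p\in[n]$, we have $\widehat a_{1,p}(n)=\NC^{{\rm T},p}(n)$, and $\tau_1\mapsto\tau_1^{-1}=\tau_0\tau_1\tau_0$ gives bijections
\[
\widehat b_{1,p}(n)\to\NC^{\delta,p}(n,-n),\qquad
\widehat b_{2,p}(n)\to\NC^{{\rm K},p}(n).
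\]
\end{proposition}

\begin{proof}
By definition, $\widehat a_{g,p}(n)$ is the set of elements of $\cA_g(n)$ with $p$ cycles. For $\pi=\tau_1^{-1}$, we have $\pi\tau_0=(\tau_0\tau_1)^{-1}$ and $\#(\pi^{-1}\tone_n)=\#(\tone_n\tau_1)$. Hence $\tau_1\in\widehat b_{k,p}(n)$ if and only if $\pi\in\cB_k(n)$ and $\#(\pi)=2p$. Now apply Propositions~\ref{prop:P}--\ref{prop:K}.
\end{proof}

\begin{remark}\label{rmk:hyper}
The toroidal part of Proposition~\ref{prop:hyper} is exactly as stated in \cite[Prop.~9]{RMM}. The non-orientable parts differ from the printed version in the range $v\le n$ and in three further points.
\begin{enumerate}
\item The map is printed as $\tau_1\mapsto\tau_1\tau_0$. Its values are pairings, with $n$ cycles regardless of $p$, so we use $\tau_1\mapsto\tau_0\tau_1\tau_0$.
\item The Klein bottle family is printed with $\pi(u)=-v$, where we have $\pi^{-1}(u)=-v$. The printed conditions miss $(1,3,-2)(2,-3,-1)\in\cB_2(3)$.
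\item The printed definition of $\NC^\delta$ forbids only cycles $(r,-r)$. We forbid $\pi(r)=-r$ altogether, as \cite{MV} does and as the definition of $\widehat b_{k,p}(n)$ requires.
\end{enumerate}
The last two changes have no effect on pairings.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CM} G.~C\'ebron and J.~A.~Mingo, \emph{Infinitesimal freeness for orthogonally invariant random matrices}, arXiv:2506.05139.

\bibitem{Cha} G.~Chapuy, \emph{A new combinatorial identity for unicellular maps, via a direct bijective approach}, arXiv:1006.5053.

\bibitem{CH} R.~Cori and G.~Hetyei, \emph{Counting genus one partitions and permutations}, arXiv:1306.4628.

\bibitem{GJ} I.~P.~Goulden and D.~M.~Jackson, \emph{Maps in locally orientable surfaces and integrals over real symmetric surfaces}, Canad. J. Math. \textbf{49} (1997), 865--882.

\bibitem{GM} S.~Gurrola-Viramontes and J.~A.~Mingo, \emph{Infinitesimal freeness of Wigner matrices}, arXiv:2609.24023.

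\bibitem{HR} H.~S.~W.~Han and C.~M.~Reidys, \emph{A bijection between unicellular and bicellular maps}, arXiv:1301.7177.

\bibitem{HZ} J.~Harer and D.~Zagier, \emph{The Euler characteristic of the moduli space of curves}, Invent. Math. \textbf{85} (1986), 457--485.

\bibitem{Jac} A.~Jacques, \emph{Sur le genre d'une paire de substitutions}, C. R. Acad. Sci. Paris \textbf{267} (1968), 625--627.

\bibitem{Min} J.~A.~Mingo, \emph{Non-crossing annular pairings and the infinitesimal distribution of the GOE}, arXiv:1808.02100.

\bibitem{MN} J.~A.~Mingo and A.~Nica, \emph{Annular non-crossing permutations and partitions, and second-order asymptotics for random matrices}, arXiv:math/0303312.

\bibitem{MV} J.~A.~Mingo and J.~Vazquez-Becerra, \emph{The asymptotic infinitesimal distribution of a real Wishart random matrix}, arXiv:2112.15231.

\bibitem{RMM} A.~A.~Rahman, D.~Munoz George, and J.~A.~Mingo, \emph{Corrections to classical matrix ensemble moments, non-crossing annular pairings, and ribbon graphs}, arXiv:2510.22308.

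\end{thebibliography}

\end{document}
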